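\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newcommand\lt{\mathcal{L}_2}
\newcommand\lte{\mathcal{L}_{2e}}
\newcommand\ltc{\mathcal{L}_2^{\mathbb{C}}}
\newcommand\bA{\boldsymbol{A}}
\newcommand\bC{\boldsymbol{C}}
\newcommand\bF{\boldsymbol{F}}
\newcommand\bH{\boldsymbol{H}}
\newcommand\bI{\boldsymbol{I}}
\newcommand\bM{\boldsymbol{M}}
\newcommand\bN{\boldsymbol{N}}
\newcommand\bP{\boldsymbol{P}}
\newcommand\bQ{\boldsymbol{Q}}
\newcommand\bPi{\boldsymbol{\Pi}}
\newcommand\GT{\boldsymbol{\Gamma}_T}
\newcommand\gof{\bP\,\#\,\bC}
\newcommand\rep{\operatorname{Re}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\norm[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{A Direct Proof of the\\ Nonlinear Small Phase Theorem}
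\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonlinear small phase theorem of Chen, Zhao, Chen, Khong and Qiu concerns a well-posed feedback loop of two causal stable systems, one sectorial and the other semi-sectorial. It asserts that the loop is stable when the sum of the two phase sectors lies in $(-\pi,\pi)$. We give a short self-contained proof, which also covers the generalized theorem with a bounded linear time-invariant multiplier. The internal signal is cut at a finite time and continued by solving one coercive linear equation. The gain bound then follows from causality and the Cauchy--Schwarz inequality. No homotopy or factorization is used. The bound holds for every solution of the loop equations in the extended $\lt$ space, whether or not the loop is well-posed.
\end{abstract}

\begin{IEEEkeywords}
Small phase theorem, nonlinear systems, noncausal multipliers, integral quadratic constraints, Lax--Milgram lemma.
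\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ negative} feedback loop of stable scalar linear time-invariant (LTI) systems is stable if its gain stays below one, and also if its phase stays away from $\pm\pi$. For nonlinear systems, the first principle became the small gain theorem, and a special case of the second became the passivity theorem \cite{Zames:66,Desoer:75}. Both are proved in a few lines by truncating the signals at a finite time.

A quantitative form of the second principle came much later. Building on the phase of multivariable LTI systems \cite{Chen:19}, Chen, Zhao, Chen, Khong and Qiu \cite{Chen:20} defined the phase of a nonlinear system by means of the Hilbert transform and proved a nonlinear small phase theorem. Because the Hilbert transform is noncausal, plain truncation no longer works. Their proof therefore follows the homotopy method of Megretski and Rantzer \cite{Megretski:97}. One system is scaled by $\tau\in[0,1]$, an estimate uniform in $\tau$ is derived for finite-energy signals, and stability is carried from $\tau=0$ to $\tau=1$ in small steps. All the intermediate loops are assumed to be well-posed. It is noted in \cite{Chen:20} that one may instead invoke a stability theorem for integral quadratic constraints (IQCs), such as that of \cite{Khong:22}, which itself rests on a homotopy. Recent separation theorems for scaled graphs \cite{Eijnden:25,Chen:26} use homotopies as well.

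The other established way to treat a noncausal multiplier is to factorize it \cite{Zames:68,Goh:96,Carrasco:12}. In this direction, Seiler \cite{Seiler:15} and Carrasco and Seiler \cite{Carrasco:19} dispensed with the homotopy for rational positive-negative multipliers, by combining a $J$-spectral factorization with a linear-quadratic game. These are the works closest to ours. They do not apply as stated to the Hilbert transform, whose frequency response is discontinuous.

The aim of this paper is to prove the theorems of \cite{Chen:20} with neither tool. We borrow from \cite{Goh:96,Seiler:15,Carrasco:19} the idea of choosing the input after the truncation time instead of setting it to zero. Our contribution is to make this choice for both systems at once, through a single linear equation whose operator is a positive diagonal operator plus a skew-adjoint one. Such an equation is always solvable, whatever the bounded multiplier. Hence the basic and generalized theorems have the same proof, and no auxiliary loop has to be well-posed.

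Section~\ref{sec:pre} fixes notation and describes the obstacle to truncation. Section~\ref{sec:phase} recalls the phase and turns the small phase condition into two inequalities. Section~\ref{sec:main} derives the stability theorems from these inequalities. Section~\ref{sec:conn} compares the argument with earlier ones, and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries and Motivations}\label{sec:pre}
All proofs are collected in the Appendix. They use only elementary Hilbert space theory and Plancherel's theorem.

\subsection{Signal Spaces, Operators and Systems}
Let $\ltc$ be the space of square-integrable signals $\mathbb{R}\to\mathbb{C}^n$, with inner product $\ip{u}{v}=\int u(t)^*v(t)\,dt$ and norm $\norm{\cdot}_2$. We write $\lt$ for the real Hilbert space of those signals that are real-valued and vanish for $t<0$. For $T\geq0$, the truncation $\GT$ keeps a signal for $t\leq T$ and sets it to zero for $t>T$. It is an orthogonal projection on $\lt$. The extended space $\lte$ consists of the signals all of whose truncations lie in $\lt$. A pair $v=(v_1,v_2)$ is truncated componentwise, and $\norm{v}_2^2=\norm{v_1}_2^2+\norm{v_2}_2^2$.

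A system is a map $\bP\colon\lte\to\lte$ with $\bP0=0$. It is \emph{causal} if $\GT\bP=\GT\bP\GT$ for every $T\geq0$. It is \emph{stable} if it maps $\lt$ into $\lt$ and
\[
\norm{\bP}\coloneqq\sup_{0\neq u\in\lt}\frac{\norm{\bP u}_2}{\norm{u}_2}<\infty .
\]
Systems need not be continuous or time-invariant. We shall use the following form of the Lax--Milgram lemma \cite{Lax:54}, whose standard proof is included.

\begin{lemma}\label{lem:LM}
Let $\bA$ be a bounded linear operator on a nonzero real Hilbert space. If $\ip{\bA w}{w}\geq\delta\norm{w}^2$ for some $\delta>0$ and all $w$, then $\bA$ is invertible.
\end{lemma}

\subsection{The Hilbert Transform}
The Hilbert transform $\bH$ acts on $\ltc$ by multiplying the Fourier transform by $-j\operatorname{sgn}(\omega)$. The \emph{analytic signal} of $u$ is
\[
u_a\coloneqq\tfrac12(u+j\bH u).
\]
Thus $u\mapsto u_a$ is the orthogonal projection onto the positive frequencies. A \emph{bounded LTI multiplier} $\bPi$ acts on $\ltc$ by multiplying the Fourier transform by an essentially bounded $n\times n$ matrix function $\Pi(j\omega)$. It commutes with this projection, and so
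\begin{equation}\label{eq:adj}
\ip{\bPi y_a}{u}=\ip{y}{\bPi^*u_a}=\overline{\ip{\bPi^*u_a}{y}},\qquad u,y\in\ltc.
\end{equation}

The proof of the passivity theorem works because $\ip{\GT u}{y}$ depends only on the values of $y$ up to time $T$. The signal $(\GT u)_a$, in contrast, does not vanish after $T$. Pairing it with an output brings in the future of that output, about which the loop equations on $[0,T]$ say nothing. We shall choose a continuation of $\GT u$ for which this future drops out.

\section{Nonlinear System Phases}\label{sec:phase}
\subsection{The Phase of a Semi-Sectorial System}
The definitions in this subsection are those of \cite{Chen:20}. For a causal stable system $\bP$ and a bounded LTI multiplier $\bPi$, put
\[
W'_{\bPi}(\bP)\coloneqq\{\ip{\bPi u_a}{\bP u}\mid u\in\lt\}\subseteq\mathbb{C}.
\]
The system is \emph{$\bPi$-semi-sectorial} if this set lies in a closed half-plane whose boundary passes through the origin. The angles $\angle z$ of its nonzero points can then be taken in an interval of length at most $\pi$. Their infimum $\underline{\phi}_{\bPi}(\bP)$ and supremum $\overline{\phi}_{\bPi}(\bP)$ are the endpoints of the \emph{phase sector}. In \cite{Chen:20} the branch is fixed by placing the midpoint of this sector in $(-\pi,\pi]$. Our proofs hold for any branch.

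The system is \emph{$\bPi$-sectorial} if there are $\alpha_0\in\mathbb{R}$ and $\epsilon_0>0$ such that
\begin{equation}\label{eq:sectorial}
\rep\big(e^{j\alpha_0}\ip{\bPi u_a}{\bP u}\big)\geq\epsilon_0\norm{\bP u}_2^2,\qquad\forall u\in\lt.
\end{equation}
Allowing a right-hand side $\delta\norm{u}_2^2+\epsilon\norm{\bP u}_2^2$, with $\delta,\epsilon\geq0$ not both zero, gives the same class because $\norm{\bP}<\infty$. When $\bPi$ is the identity $\bI$, the prefix and the subscript $\bPi$ are omitted.

\subsection{From Phase Sectors to a Common Multiplier}
The phases enter the stability proof only through the next statement, which is a matter of plane geometry. The passage to a common half-plane is also the first step in \cite{Chen:20}. We prove it in full, including the fact that the strictness in \eqref{eq:sectorial} survives the change of angle.

\begin{proposition}\label{prop:mult}
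Let $\bP$ and $\bC$ be causal stable systems and $\bPi$ a bounded LTI multiplier. Suppose that $\bP$ is $\bPi$-sectorial, $\bC$ is $\bPi^*$-semi-sectorial, and
\begin{equation}\label{eq:gsp}
\begin{aligned}
\overline{\phi}_{\bPi}(\bP)+\overline{\phi}_{\bPi^*}(\bC)&<\pi,\\
\underline{\phi}_{\bPi}(\bP)+\underline{\phi}_{\bPi^*}(\bC)&>-\pi.
\end{aligned}
\end{equation}
Then there is a bounded linear operator $\bM$ on $\lt$ such that, for all $u\in\lt$,
\begin{equation}\label{eq:M}
\ip{u}{\bM\bP u}\geq\norm{\bP u}_2^2
\quad\text{and}\quad
\ip{\bC u}{\bM u}\geq0 .
\end{equation}
\end{proposition}

For $\bPi=\bI$, the operator $\bM$ is a positive multiple of $\cos\alpha\,\bI-\sin\alpha\,\bH$ for a suitable $\alpha$, followed by restriction to $t\geq0$.

\section{Nonlinear Small Phase Theorems}\label{sec:main}
The feedback system $\gof$ relates an external signal $e=(e_1,e_2)$ to an internal signal $u=(u_1,u_2)$, both in $\lte\times\lte$, by
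\begin{equation}\label{eq:loop}
e=\bF u\coloneqq(u_1+\bC u_2,\;u_2-\bP u_1).
\end{equation}

\begin{definition}
We call $\gof$ \emph{well-posed} if $\bF$ has a causal inverse on $\lte\times\lte$. A well-posed $\gof$ is \emph{stable} if there is $c>0$ such that every solution of \eqref{eq:loop} satisfies
\begin{equation}\label{eq:gain}
\norm{\GT u}_2\leq c\,\norm{\GT e}_2,\qquad\forall T\geq0.
\end{equation}
\end{definition}

The next proposition takes the place of the homotopy. Its operator $\bM$ need not be causal, time-invariant or invertible.

\begin{proposition}\label{prop:gain}
Let $\bP$ and $\bC$ be causal stable systems that satisfy \eqref{eq:M} for a bounded linear operator $\bM$ on $\lt$. Put $\gamma\coloneqq\max\{1,\norm{\bC}\}$. Then every solution of \eqref{eq:loop} satisfies \eqref{eq:gain} with
\[
c=2\gamma^2\,(2+\norm{\bM}).
\]
\end{proposition}

The proof uses the operator
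\begin{equation}\label{eq:N}
\bN\coloneqq\begin{bmatrix}\gamma^{-2}\bI&\bM\\-\bM^*&2\bI\end{bmatrix}
\end{equation}
on $\lt\times\lt$. Both $\ip{\bN v}{v}$ and $\ip{\bN v}{\bF v}$ dominate a positive multiple of $\norm{v}_2^2$. The first fact lets us continue $\GT u$ to a signal $v$ for which $\bN v$ vanishes after $T$. The second then bounds $v$ in terms of $\GT e$.

The two propositions together give Theorems~1 and~2 of \cite{Chen:20}.

\begin{theorem}[Nonlinear small phase theorem]\label{thm:spt}
Let $\bP$ and $\bC$ be causal and stable, with $\bP$ sectorial, $\bC$ semi-sectorial, and
\[
\overline{\phi}(\bP)+\overline{\phi}(\bC)<\pi,\qquad
\underline{\phi}(\bP)+\underline{\phi}(\bC)>-\pi .
\]
Then there is $c>0$ such that every solution of \eqref{eq:loop} satisfies \eqref{eq:gain}. In particular, $\gof$ is stable if it is well-posed.
\end{theorem}

\begin{theorem}[Generalized nonlinear small phase theorem]\label{thm:gspt}
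Let $\bP$ and $\bC$ be causal and stable. Suppose that, for some bounded LTI multiplier $\bPi$, the system $\bP$ is $\bPi$-sectorial, $\bC$ is $\bPi^*$-semi-sectorial, and \eqref{eq:gsp} holds. Then the conclusions of Theorem~\ref{thm:spt} hold.
\end{theorem}

Two variants of Theorem~\ref{thm:spt} recorded in \cite{Chen:20} follow at once. First, $\bP$ may be replaced by $\tau\bP$ for any $\tau>0$, since this changes neither its phase nor its sectoriality. Second, $\bC$ may be the sectorial system and $\bP$ the semi-sectorial one. Indeed, the system $\widetilde{\bP}w\coloneqq-\bP(-w)$ has $W'(\widetilde{\bP})=W'(\bP)$. If $(u,e)$ solves \eqref{eq:loop}, then $(u_2,-u_1)$ is an internal signal of $\bC\,\#\,\widetilde{\bP}$ with external signal $(e_2,-e_1)$, and the theorem applies to that loop.

\section{Connections to Existing Proofs}\label{sec:conn}
\subsection{The Homotopy Method and IQCs}
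The proof in \cite{Chen:20} consists of an estimate on $\lt$ uniform in $\tau$, a perturbation step for the inverse of the loop map, and an induction along $[0,1]$. Here the first part becomes the single computation \eqref{eq:NF} in the Appendix, made only for the given loop. The other two are replaced by the linear equation \eqref{eq:tail}. No nonlinear map is inverted.

The standing assumption in \cite{Chen:20} makes $\bP\,\#\,(\tau\bC)$ well-posed for every $\tau\in[0,1]$. Assumptions of this kind have been weakened by Freeman \cite{Freeman:22}, and removed under incremental hypotheses in \cite{Chaffey:24}. The following elementary example shows that the assumption is not implied by the small phase condition and the well-posedness of $\gof$.

\begin{example}
Let $n=1$, $\bP=\bI$ and $(\bC u)(t)=h(u(t))$, where
\[
h(x)=\begin{cases}9-4x,&1\leq x\leq2,\\ 2x,&\text{otherwise.}\end{cases}
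\]
The system $\bP$ is sectorial with phase $0$. Since $1/2\leq h(x)/x\leq5$ for $x\neq0$, the system $\bC$ is stable and its phase sector lies in $[-\pi/2,\pi/2]$. Thus Theorem~\ref{thm:spt} applies. The equations of $\bP\,\#\,(\tau\bC)$ reduce to
\[
u_2+\tau h(u_2)=e_1+e_2,\qquad u_1=u_2-e_2 .
\]
The function $g(x)=x+h(x)$ is a piecewise linear bijection of $\mathbb{R}$ with $|g^{-1}(x)|\leq|x|$, so $\gof$ is well-posed. However, $x+h(x)/4$ is constant on $[1,2]$, so $\bP\,\#\,(\bC/4)$ is not.
\end{example}

\subsection{The Factorization of Multipliers}
The argument of Goh \cite{Goh:96}, as presented in \cite[Section~3]{Carrasco:19}, continues a truncated input so that a stable and stably invertible factor of the multiplier has zero output after $T$. In \cite{Seiler:15,Carrasco:19}, the contribution of the future is bounded by the upper and lower values of a game, which are evaluated through a $J$-spectral factorization; see also the minimax theorem of \cite{Megretski:10}. The case of constant multipliers has recently been applied to scaled graphs \cite{Baron:26}. Adding diagonal terms to a multiplier with the help of a gain bound, as in \eqref{eq:N}, is also a known device \cite{Carrasco:12}, \cite[Lemma~3]{Carrasco:19}.

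Our continuation can be read in these terms. Equation \eqref{eq:tail} is the saddle point condition for
\[
\gamma^{-2}\norm{v_1}_2^2+2\ip{v_1}{\bM v_2}-2\norm{v_2}_2^2
\]
with respect to the parts of $v_1$ and $v_2$ after $T$. The proof needs only a solution of that equation, and never the value of the game. For this reason it requires no state-space realization, minimax theorem or factorization. The question in \cite{Chen:20} of whether $\cos\alpha\,\bI-\sin\alpha\,\bH$ has a canonical factorization plays no role and is not addressed here.

\section{Conclusion}\label{sec:concl}
We have proved the nonlinear small phase theorem for causal stable systems, together with its multiplier version, by choosing a common half-plane, completing a square and solving one linear equation. The argument gives an explicit bound on the closed-loop gain in terms of $\norm{\bC}$ and $\norm{\bM}$. As in the small gain and passivity theorems, this bound applies to every solution of the loop equations, so that well-posedness can be studied as a separate question.

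\appendix
The proofs follow the order of the statements in the text.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:LM}]
For $\rho\coloneqq\delta/\norm{\bA}^2$, expanding the square gives
\[
\norm{w-\rho\bA w}^2\leq\big(1-\delta^2/\norm{\bA}^2\big)\norm{w}^2 .
\]
Hence $\norm{\bI-\rho\bA}<1$, and the Neumann series inverts $\rho\bA$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:mult}]
The intervals
\begin{align*}
J_P&\coloneqq\big[-\tfrac{\pi}{2}-\underline{\phi}_{\bPi}(\bP),\ \tfrac{\pi}{2}-\overline{\phi}_{\bPi}(\bP)\big],\\
J_C&\coloneqq\big[\,\overline{\phi}_{\bPi^*}(\bC)-\tfrac{\pi}{2},\ \underline{\phi}_{\bPi^*}(\bC)+\tfrac{\pi}{2}\big]
\end{align*}
are nonempty and have length at most $\pi$. The closed right half-plane contains $e^{j\beta}W'_{\bPi}(\bP)$ for $\beta\in J_P$, and $e^{-j\beta}W'_{\bPi^*}(\bC)$ for $\beta\in J_C$. Condition \eqref{eq:gsp} says that
\begin{equation}\label{eq:overlap}
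\min J_C<\max J_P\quad\text{and}\quad\min J_P<\max J_C .
\end{equation}

We may take the angle $\alpha_0$ of \eqref{eq:sectorial} in $J_P$. Indeed, \eqref{eq:sectorial} gives $\cos(\alpha_0+\angle z)>0$ for every nonzero $z\in W'_{\bPi}(\bP)$. The numbers $\alpha_0+\angle z$ differ by at most $\pi$. After a multiple of $2\pi$ is added to $\alpha_0$, they therefore all lie in $(-\pi/2,\pi/2)$, and then $\alpha_0\in J_P$.

Let $\alpha$ be the point of $J_C$ nearest to $\alpha_0$. We claim that, for some $\epsilon>0$,
\begin{equation}\label{eq:strict}
\rep\big(e^{j\alpha}\ip{\bPi u_a}{\bP u}\big)\geq\epsilon\norm{\bP u}_2^2,\qquad\forall u\in\lt.
\end{equation}
If $\alpha=\alpha_0$, this is \eqref{eq:sectorial}. Otherwise, by \eqref{eq:overlap}, $\alpha$ lies strictly between $\alpha_0$ and an endpoint of $J_P$. Choose $\alpha_1$ strictly between $\alpha$ and that endpoint. Then $\alpha_1\in J_P$, $|\alpha_1-\alpha_0|<\pi$, and $\alpha$ lies strictly between $\alpha_0$ and $\alpha_1$. Consequently,
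\[
e^{j\alpha}=r_0e^{j\alpha_0}+r_1e^{j\alpha_1}\quad\text{with }r_0,r_1>0,
\]
and \eqref{eq:strict} holds with $\epsilon=r_0\epsilon_0$.

By the Riesz representation theorem, the bounded real bilinear form
\[
\ip{u}{\bM y}\coloneqq\epsilon^{-1}\rep\big(e^{j\alpha}\ip{\bPi u_a}{y}\big),\qquad u,y\in\lt,
\]
defines a bounded linear operator $\bM$ on $\lt$. The first inequality in \eqref{eq:M} is \eqref{eq:strict}. For the second, \eqref{eq:adj} and $\alpha\in J_C$ give
\[
\ip{\bC u}{\bM u}=\epsilon^{-1}\rep\big(e^{-j\alpha}\ip{\bPi^*u_a}{\bC u}\big)\geq0.\IEEEQEDhereeqn
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:gain}]
The operator $\bN$ in \eqref{eq:N} has $\norm{\bN}\leq2+\norm{\bM}$. For every $v\in\lt\times\lt$, its off-diagonal terms cancel in
\begin{equation}\label{eq:NI}
\ip{\bN v}{v}=\gamma^{-2}\norm{v_1}_2^2+2\norm{v_2}_2^2\geq\gamma^{-2}\norm{v}_2^2 .
\end{equation}
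By \eqref{eq:M} and $\norm{\bC v_2}_2\leq\gamma\norm{v_2}_2$, we also have
\begin{align}
\ip{\bN v}{\bF v}
&=\ip{\bN v}{v}+\gamma^{-2}\ip{v_1}{\bC v_2}+\ip{\bM v_2}{\bC v_2}\notag\\
&\qquad+\ip{v_1}{\bM\bP v_1}-2\ip{v_2}{\bP v_1}\notag\\
&\geq\gamma^{-2}\norm{v_1}_2^2-\gamma^{-1}\norm{v_1}_2\norm{v_2}_2+\norm{v_2}_2^2\notag\\
&\qquad+\norm{v_2-\bP v_1}_2^2\notag\\
&\geq\norm{v}_2^2/(2\gamma^2).\label{eq:NF}
\end{align}
The last step uses $a^2-ab+b^2\geq(a^2+b^2)/2$ and $\gamma\geq1$.

Now let $e=\bF u$ with $u\in\lte\times\lte$. Fix $T\geq0$, and let $\bQ\coloneqq\bI-\GT$ on $\lt\times\lt$. For $w$ in the range of $\bQ$ we have $\ip{\bQ\bN w}{w}=\ip{\bN w}{w}$. By \eqref{eq:NI} and Lemma~\ref{lem:LM}, this range therefore contains a solution $w$ of
\begin{equation}\label{eq:tail}
\bQ\bN w=-\bQ\bN\GT u .
\end{equation}
Put $v\coloneqq\GT u+w\in\lt\times\lt$. Then $\bN v$ vanishes after $T$. Moreover, $\GT v=\GT u$, so causality gives $\GT\bF v=\GT\bF u=\GT e$. Hence \eqref{eq:NF} yields
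\begin{align*}
\frac{\norm{v}_2^2}{2\gamma^2}\leq\ip{\bN v}{\bF v}&=\ip{\bN v}{\GT e}\\
&\leq(2+\norm{\bM})\norm{v}_2\norm{\GT e}_2 .
\end{align*}
It follows that $\norm{\GT u}_2\leq\norm{v}_2\leq2\gamma^2(2+\norm{\bM})\norm{\GT e}_2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:spt} and~\ref{thm:gspt}]
Under the hypotheses of Theorem~\ref{thm:gspt}, Proposition~\ref{prop:mult} supplies an operator $\bM$ satisfying \eqref{eq:M}, and Proposition~\ref{prop:gain} gives \eqref{eq:gain}. Theorem~\ref{thm:spt} is the case $\bPi=\bI$.
\end{IEEEproof}

\begin{thebibliography}{18}

\bibitem{Zames:66}
G.~Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I: Conditions derived using concepts of loop gain, conicity, and positivity,'' \emph{IEEE Trans. Autom. Control}, vol.~11, no.~2, pp. 228--238, 1966.

\bibitem{Desoer:75}
C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. New York, NY: Academic Press, 1975.

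\bibitem{Chen:19}
W.~Chen, D.~Wang, S.~Z. Khong, and L.~Qiu, ``Phase analysis of MIMO LTI systems,'' in \emph{Proc. 58th IEEE Conf. Decision and Control}, 2019, pp. 6062--6067.

\bibitem{Chen:20}
C.~Chen, D.~Zhao, W.~Chen, S.~Z. Khong, and L.~Qiu, ``Phase of nonlinear systems,'' arXiv:2012.00692, 2020, revised 2021.

\bibitem{Megretski:97}
A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, pp. 819--830, 1997.

\bibitem{Khong:22}
S.~Z. Khong, ``On integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~3, pp. 1603--1608, 2022.

\bibitem{Eijnden:25}
S.~van~den Eijnden, C.~Chen, K.~Scheres, T.~Chaffey, and A.~Lanzon, ``On phase in scaled graphs,'' in \emph{Proc. 64th IEEE Conf. Decision and Control}, 2025, pp. 3595--3600.

\bibitem{Chen:26}
C.~Chen, S.~Z. Khong, and R.~Sepulchre, ``Scaled relative graph separation for unbounded nonlinear systems,'' arXiv:2611.29657, 2026.

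\bibitem{Zames:68}
G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, no.~1, pp. 89--108, 1968.

\bibitem{Goh:96}
K.-C. Goh, ``Structure and factorization of quadratic constraints for robustness analysis,'' in \emph{Proc. 35th IEEE Conf. Decision and Control}, 1996, pp. 4649--4654.

\bibitem{Carrasco:12}
J.~Carrasco, W.~P. Heath, and A.~Lanzon, ``Factorization of multipliers in passivity and IQC analysis,'' \emph{Automatica}, vol.~48, no.~5, pp. 909--916, 2012.

\bibitem{Seiler:15}
P.~Seiler, ``Stability analysis with dissipation inequalities and integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~6, pp. 1704--1709, 2015.

\bibitem{Carrasco:19}
J.~Carrasco and P.~Seiler, ``Conditions for the equivalence between IQC and graph separation stability results,'' \emph{Int. J. Control}, vol.~92, 2019; arXiv:1704.04816.

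\bibitem{Lax:54}
P.~D. Lax and A.~N. Milgram, ``Parabolic equations,'' in \emph{Contributions to the Theory of Partial Differential Equations}, Ann. of Math. Studies, no.~33. Princeton, NJ: Princeton University Press, 1954, pp. 167--190.

\bibitem{Freeman:22}
R.~A. Freeman, ``On the role of well-posedness in homotopy methods for the stability analysis of nonlinear feedback systems,'' in \emph{Trends in Nonlinear and Adaptive Control}. Cham, Switzerland: Springer, 2022.

\bibitem{Chaffey:24}
T.~Chaffey, A.~Kharitenko, F.~Forni, and R.~Sepulchre, ``A homotopy theorem for incremental stability,'' arXiv:2412.01580, 2024.

\bibitem{Megretski:10}
A.~Megretski, ``KYP lemma for non-strict inequalities and the associated minimax theorem,'' arXiv:1008.2552, 2010.

\bibitem{Baron:26}
E.~Baron-Prada, J.~P.~J. Krebbekx, A.~Anta, and F.~D\"orfler, ``Scaled graph containment for feedback stability: Soft-hard equivalence and conic regions,'' arXiv:2604.05567, 2026.

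\end{thebibliography}
\end{document}
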